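# Approximation Thresholds for Multiprocessor Scheduling under Uncertainty with Dependent Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machines in a grid and workers on a project need not fail independently. We study how this affects *multiprocessor scheduling under uncertainty* for $n$ unit-time jobs without precedence constraints. Machine $i$ completes job $j$ in a step with probability $p_{ij}$, several machines may attempt the same job, and the objective is the expected makespan. Lin and Rajaraman gave an $O(\log n)$-approximation, which was later improved to $O(\log\log n)$ for mutually independent attempts. The first analysis needs only that steps are independent and that a set of machines succeeds with probability $\Theta(\min\{1,\sum_i p_{ij}\})$. We ask how far its ratio can be improved when attempts in the same step may be dependent.

If the scheduler knows only the $p_{ij}$, then $\Theta(\log n)$ is optimal under this hypothesis. Even $t$-wise independent attempts, for $2\le t\le\log n$, force a ratio of $\Omega(\log n/(t\log\log n))$. If different jobs fail independently and the joint distribution for each job is listed explicitly, then the threshold is $\Theta(\sqrt{\log n})$: we prove NP-hardness and give a matching randomized algorithm. Our lower bounds do not apply when attempts are mutually independent and their probabilities are known exactly.

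## 1 Introduction

Multiprocessor scheduling under uncertainty (SUU), a problem due to Malewicz [12], asks how to finish a set of jobs quickly on machines that may fail. The scheduler's main tool is redundancy, since it can give one job to many machines at once. The value of redundancy depends on how the failures are related. In a grid, computers that share a site or a software version tend to fail together, and a second such computer adds little.

Project management also shows the opposite effect. Two workers with complementary skills may each solve half of the problems that arise, and yet together solve all of them. A manager who knows only individual success rates cannot tell this pair from any other.

The standard model excludes both effects by making all attempts mutually independent. For jobs without precedence constraints, Lin and Rajaraman [11] proved that a greedy algorithm is an $O(\log n)$-approximation, and conjectured that a finer analysis would save a logarithmic factor. Crutchfield, Dzunic, Fineman, Karger and Scott [5] then reached $O(\log\log\min\{m,n\})$ on $m$ machines with a different algorithm.

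The two results rest on different assumptions. The second adds up the logarithms of failure probabilities, and so uses mutual independence. The first uses only that the *mass* $\sum_i p_{ij}$ given to a job, capped at 1, approximates its probability of success. This remains true under pairwise independence, and when the $p_{ij}$ are rough estimates. We ask how far the $O(\log n)$ ratio can be improved in this generality.

### 1.1 Our results

Throughout, there are no precedence constraints and different steps are independent. A schedule is compared with the best adaptive schedule that knows the joint distribution, or *law*, of the attempts in a step. We first suppose that the scheduler is given only the numbers $p_{ij}$ (§3). These lower bounds hold for randomized schedulers with unlimited computing power.

- Over the laws for which mass approximates success probability, the best ratio is $\Theta(\log n)$. The algorithm of [11] is therefore optimal under the hypothesis that its analysis uses.
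- If the attempts are $t$-wise independent, where $2\le t\le\log n$, the ratio is $\Omega(\log n/(t\log\log n))$. Under pairwise independence, at most an $O(\log\log n)$ factor can be saved over [11].
- If the attempts are mutually independent, but each $p_{ij}$ is known only up to a factor $1-\varepsilon$ with $0<\varepsilon\le1/2$, the ratio is $\Omega(\sqrt{\log n/\log(1/\varepsilon)})$.

Our main result concerns a scheduler that is given the law (§4). Here different jobs fail independently. The attempts on one job may be arbitrarily dependent, and their distribution is listed in the input.

- It is NP-hard to approximate the optimum within $c\sqrt{\log n}$ for some constant $c>0$, and there is a randomized polynomial-time $O(\sqrt{\log n})$-approximation algorithm.
- For any fixed $t\ge2$ and $\varepsilon>0$, hardness within $(\log n)^{1/2-\varepsilon}$ holds even for $t$-wise independent attempts, under quasi-polynomial-time reductions.
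- The threshold for approximating the best *oblivious* schedule is $\Theta(\log n)$, again with NP-hardness and a randomized algorithm.

The square root has the same source in both directions. In the reduction, $k$ competing jobs hold one another up for $k$ steps with probability $2^{-O(k^2)}$. In the algorithm, a late job is explained by a sequence of $\Theta(k)$ accidents, each of probability $2^{-\Omega(k)}$.

We prove no new lower bound for mutually independent attempts with exact probabilities. Our results show that the guarantee of [5] needs both of these assumptions.

### 1.2 Related work

Malewicz [12] proved that SUU is NP-hard, and that with precedence constraints it is hard to approximate below $5/4$. Guruswami, Ren and Tang [7] recently proved superconstant hardness for unit jobs on dedicated machines under arbitrary precedence constraints, which is a deterministic special case of SUU. These results, like the algorithms of [5, 11], are stated for mutually independent attempts. We know of no earlier approximation bounds for SUU with dependent attempts.

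The effect of dependence has been studied in other stochastic problems. Agrawal, Ding, Saberi and Ye [2] consider optimization when only marginals are known. Caragiannis, Gravin, Lu and Wang [4] show that several guarantees survive pairwise independence, and Dughmi, Kalayci and Patel [6] show that others do not.

Several of our tools are borrowed. Lemma 2.3 adapts the construction of small $t$-wise independent sample spaces from linear codes [3]. Each step of our problem is an allocation problem with coverage utilities, a kind of problem known to be hard to approximate within a constant [9]. Our reduction turns a constant gap, taken from Håstad [8], into a growing one. The algorithm uses the standard concave relaxation of coverage [1], the random thresholds of [5], and a delay-sequence argument of the kind used in packet routing [10].

## 2 Schedules, laws, and mass

This section defines the model, records what the analysis of [11] needs, and constructs the distributions used in our lower bounds. Logarithms are to base 2, and $n\ge2$.

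### 2.1 Schedules

Let $J$ be the set of $n$ jobs and $M$ the set of machines.

**Definition 2.1.** A **law** is a distribution of a family $(W_j)_{j\in J}$ of subsets of $M$. In each step a fresh, independent family is drawn. An attempt of machine $i$ on job $j$ succeeds if $i\in W_j$, and a job is completed when some attempt on it succeeds.

For $A\subseteq M$, write $f_j(A)=\Pr[A\cap W_j\ne\emptyset]$. We assume that $f_j(M)>0$. The *marginals* of the law are the numbers $\Pr[i\in W_j]$.

**Definition 2.2.** A law is **$t$-wise independent** if any $t$ of the events $\{i\in W_j\}$ are mutually independent. It is **separable** if the sets $W_j$ are mutually independent. A separable law is **explicit** if the input lists, for each $j$, the possible values of $W_j$ and their rational probabilities.

Before each draw, a *schedule* assigns every machine to at most one unfinished job. It may use random bits and the results of all its earlier attempts. It is *oblivious* if all assignments are chosen in advance, in which case a machine assigned to a finished job idles. An algorithm runs in polynomial time if its preprocessing and each of its steps do.

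Let $T^{\rm OPT}$ be the least expected makespan under the given law. Running the jobs one at a time shows that $1\le T^{\rm OPT}\le\sum_j1/f_j(M)$. The set of unfinished jobs is the state of a finite Markov decision process. Hence the optimum is attained by a *regimen*, a deterministic schedule that depends only on this set.

### 2.2 Success probabilities and mass

**Definition 2.3.** A law **respects** the numbers $p_{ij}\in[0,1]$ if, for all $j\in J$ and $A\subseteq M$,
$$
\frac1e\min\Big\{1,\sum_{i\in A}p_{ij}\Big\}\ \le\ f_j(A)\ \le\ \sum_{i\in A}p_{ij}. \tag{1}
$$

This is the relation between mass and success probability on which [11] is built.

**Proposition 2.1.** *A pairwise independent law respects its marginals. A mutually independent law with marginals in $[p_{ij}/2,\,p_{ij}]$ respects the $p_{ij}$.*

*Proof.* Let $\mu=\sum_{i\in A}p_{ij}$. The upper bound is the union bound. In the first case, $Y=|A\cap W_j|$ has mean $\mu$ and second moment at most $\mu+\mu^2$. By Cauchy–Schwarz, $\Pr[Y>0]\ge\mu/(1+\mu)\ge\min\{1,\mu\}/2$. In the second case, $f_j(A)\ge1-e^{-\mu/2}\ge(1-e^{-1/2})\min\{1,\mu\}$, and $1-e^{-1/2}>1/e$. ∎

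The algorithm SUU-I-ALG of [11] reads only the $p_{ij}$. In each step it greedily chooses sets of machines $A_j$ for the set $S$ of unfinished jobs. By [11, Theorem 3.2], it attains at least one third of the maximum possible value of $\sum_{j\in S}\min\{1,\sum_{i\in A_j}p_{ij}\}$. The next proposition is their analysis, restated to show that (1) suffices.

**Proposition 2.2.** *Under any law that respects the $p_{ij}$, SUU-I-ALG has expected makespan $O(\log n)\,T^{\rm OPT}$.*

*Proof.* Put $T=T^{\rm OPT}$, and let $\mu(S)$ be the maximum just described. By (1), each step of an optimal schedule completes at most $\mu(S)$ jobs of $S$ in expectation. With probability at least $1/2$, that schedule completes all of them within $2T$ steps. Thus $\mu(S)\ge|S|/(4T)$.

By (1) again, a greedy step completes at least $|S|/(12eT)$ jobs in expectation. So some job is unfinished after $s$ steps with probability at most $\min\{1,ne^{-s/(12eT)}\}$. Summing over $s$ gives the claim. ∎

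### 2.3 Hiding a sure success

Limited independence allows a few unreliable machines to be perfectly reliable as a team. It also allows all but one of them to fail, together with every other machine, with probability far from exponentially small.

**Lemma 2.3.** *Let $t\ge2$, and let $C$ be a set of $K$ cells. Fix disjoint subsets of $C$ of size $t+1$, called bundles, and one leader in each bundle. Let $b\in\mathbb F_2^C$ be the indicator of the leaders, and let $d=\lceil t\log(K+1)\rceil$. In time $K^{O(t)}$ one can find $v_1,\dots,v_d\in\mathbb F_2^C$ such that, for a uniform seed $\xi\in\mathbb F_2^d$, the vector $Z=b+\sum_r\xi_rv_r$ has the following properties.*

1. *Its entries are unbiased and $t$-wise independent.*
2. *For every seed, $Z$ has a 1 in each bundle.*
3. *$Z=b$ when $\xi=0$, an event of probability at least $1/(2(K+1)^t)$.*

*Proof.* Let $U$ be the space of vectors with even parity on every bundle. Call a nonempty set of at most $t$ cells a *test*. No test is a union of bundles, so the parity on a test is a nonzero linear form on $U$.

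A uniform vector of $U$ is therefore odd on half of any given collection of tests, in expectation. Fixing its coordinates in a basis of $U$ by conditional expectations finds a vector that does at least as well. Apply this $d$ times, each time to the tests on which no chosen vector is odd. There are fewer than $(K+1)^t$ tests, so none remains.

The parity of $Z$ on every test is now unbiased, which gives property 1 by Fourier inversion. The parity of $Z$ on every bundle is odd, which gives property 2. Property 3 is immediate. ∎

## 3 Unknown laws

In this section the scheduler is given the numbers $p_{ij}$ but not the law. We hide a matching between jobs and machines. With knowledge of the matching, all jobs can be finished in one step. Without it, some jobs are likely to be left in a position where only their matched machines can help them.

**Lemma 3.1.** *Let $\pi$ be a uniformly random bijection from a set $F$ of $k\ge1$ jobs to a set of $k$ machines, and let $s\le k/6$. Suppose that in each of the first $s$ steps, $W_j=\{\pi(j)\}$ for all $j\in F$, while the other sets $W_j$ are fixed and do not depend on $\pi$. Then a schedule that is not given $\pi$ completes $F$ within $s$ steps with probability at most $1/2$.*

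*Proof.* Fix the schedule's random bits. If it completes $F$, record for each of the $k$ machines the step at which that machine completed its job in $F$. This record determines the result of every attempt. We can therefore replay the execution from it and recover $\pi$. There are at most $s^k$ records, so the probability is at most $s^k/k!\le(es/k)^k\le1/2$. ∎

**Theorem 3.2.** *Let $n$ be sufficiently large. For each class of laws below there are numbers $p_{ij}$ on $n$ jobs with the following property. For every randomized schedule given only these numbers, some law in the class has $T^{\rm OPT}=1$ and forces the stated expected makespan.*

1. *Separable laws that have marginals $p_{ij}$ and respect them: $\Omega(\log n)$.*
2. *$t$-wise independent laws with marginals $p_{ij}$, for $2\le t\le\log n$: $\Omega(\log n/(t\log\log n))$.*
3. *Mutually independent laws with marginals in $[(1-\varepsilon)p_{ij},\,p_{ij}]$, for $0<\varepsilon\le1/2$: $\Omega(\sqrt{\log n/\log(1/\varepsilon)})$.*

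*Proof.* In each case we choose the hidden matching at random, and generate the outcomes from it and from independent seeds. We show that with probability at least $1-1/e$ the seeds single out a set $F$ as in Lemma 3.1. The lemma is applied after conditioning on all seeds and on the matching outside $F$. The expected makespan, averaged over the matching, is then at least $\frac12(1-1/e)(s+1)\ge(s+1)/4$. Some fixed matching attains this bound.

*Part 1.* There are $n$ main machines and $n$ spare machines, and all $p_{ij}=1/2$. Let $\pi$ be a random bijection from the jobs to the main machines. In each step every job tosses its own fair coin. On heads $W_j=\{\pi(j)\}$, and on tails $W_j=M\setminus\{\pi(j)\}$.

The marginals are $1/2$, and $f_j(A)\ge1/2$ for every nonempty $A$, so (1) holds. Giving each job $j$ the machine $\pi(j)$ and one spare machine completes it surely.

Let $s=\lfloor\frac12\log n\rfloor$, and let $F$ be the set of jobs whose first $s$ tosses are heads. Its size is binomial with mean at least $\sqrt n$. By Chebyshev's inequality, $|F|\ge6s$ with probability tending to 1.

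*Groups.* For the other two parts, split the jobs into $\lfloor n/k\rfloor$ groups of size $k$, where $k\le\log n$ is chosen below. Give each leftover job a private machine that always succeeds. Each group has its own machines, which never succeed on other jobs, and has an independent matching and independent seeds. Put $s=\lfloor k/6\rfloor$.

Suppose that in each step the seed of a group forces $W_j=\{\pi(j)\}$ for all its jobs with probability $\beta$, where $\beta^s\ge n^{-1/2}$. Then some group is in this state throughout the first $s$ steps with probability at least
$$1-(1-\beta^s)^{\lfloor n/k\rfloor}\ge1-1/e.$$
We take that group as $F$, and obtain a lower bound of $k/24$. If the value chosen below is $k=0$, the claim is trivial because every makespan is at least 1.

*Part 2.* A group has $k$ main machines, each with $t$ helpers, and $p_{ij}=1/2$ inside the group. Let $\pi$ be a random bijection from its jobs to its main machines. Apply Lemma 2.3 to the $K=(t+1)k^2$ machine–job pairs of the group. The bundle of job $j$ consists of its pairs with $\pi(j)$ and with the helpers of $\pi(j)$, and its leader is $(\pi(j),j)$. Put $i\in W_j$ when $Z_{(i,j)}=1$.

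The resulting law is $t$-wise independent with the right marginals. Giving each job the machines of its bundle completes it surely. The seed is zero with probability $\beta\ge(\log n)^{-O(t)}$. So we may take $k=\lfloor c\log n/(t\log\log n)\rfloor$ for a small absolute constant $c$.

*Part 3.* A group has $k$ machines, and $p_{ij}=1$ inside the group. The true probability of success is 1 if $i=\pi(j)$ and $1-\varepsilon$ otherwise, so $T^{\rm OPT}=1$.

A machine makes at most one attempt per step. Executions therefore have the same distribution if we draw one bit per machine and step, equal to 0 with probability $\varepsilon$, and let an attempt inside the group fail exactly when the bit is 0 and $i\ne\pi(j)$. All bits of a group are 0 with probability $\beta=\varepsilon^k$. So we may take $k=\lfloor\sqrt{\log n/\log(1/\varepsilon)}\rfloor$. ∎

By Propositions 2.1 and 2.2, SUU-I-ALG has ratio $O(\log n)$ on all three classes. Part 1 is thus tight, and part 2 is tight up to an $O(\log\log n)$ factor for constant $t$.

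## 4 Known laws

We now give the scheduler an explicit separable law. Nothing is hidden, so the remaining obstacle is computational. We prove hardness in §4.1 and give the matching algorithm in §4.2.

### 4.1 Hardness of approximation

We use the following theorem of Håstad [8]. Given a 4-uniform hypergraph, it is NP-hard to distinguish these two cases:

- **Yes:** some 2-coloring of the vertices leaves no edge monochromatic.
- **No:** every 2-coloring leaves at least a $1/10$ fraction of the edges monochromatic.

His theorem allows any constant below $1/8$ in place of $1/10$.

Let the hypergraph have vertex set $V$ and size $N$. Our instance consists of $L$ disjoint groups, each with $k\ge2$ jobs and its own machines. Every two jobs of a group compete for the vertices of a private copy of the hypergraph.

**The basic construction.** For each pair $\{j,j'\}$ of jobs in a group, create a copy of $V$ whose elements are machines. To draw $W_j$, choose a uniform opponent $j'\ne j$ in the group and a uniform edge $e$. Let $W_j$ be the four machines of $e$ in the copy of $\{j,j'\}$. Different jobs draw independently. For this construction, put $\beta=1$.

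**The $t$-wise independent construction.** Add $t$ helpers to each machine of the basic construction. The cells of job $j$ are the $K=(t+1)(k-1)|V|$ machines and helpers in the copies that involve $j$. Choose $j'$ and $e$ as before. Form four bundles, each consisting of a machine of $e$, as leader, and its helpers. Let $W_j$ be the support of the vector $Z$ from Lemma 2.3.

Given $j'$ and $e$, any $t$ cells are uniformly distributed, so the same holds without the conditioning. As different jobs draw independently, the whole law is $t$-wise independent. For this construction, put $\beta=1/(2(K+1)^t)$.

In the Yes case, split each copy between its two jobs according to a good coloring, and send helpers with their machines. Every edge contains both colors, so every job succeeds surely. Thus an oblivious schedule has makespan 1 in both constructions.

For the No case, put $\gamma=(\beta/110)^k$.

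**Lemma 4.1.** *In the No case, fix any assignment of the machines, and let $q_j$ be the probability that all attempts on job $j$ fail. Every nonempty set $S$ of jobs from one group contains a job $j^*$ such that*
$$\prod_{j\in S\setminus\{j^*\}}q_j\ge\gamma .$$

*Proof.* Consider the copy of a pair $\{j,j'\}$, ignoring helpers. Color a vertex according to whether it is assigned to $j$. A monochromatic edge contains no machine of $j$, or no machine of $j'$. So one of the two jobs has no machine in at least a $1/20$ fraction of the edges. We say that this job *loses* the pair.

Given the opponent and the edge, $W_j$ consists of exactly the four machines of the edge with probability at least $\beta$. Hence each pair lost by $j$ contributes at least $\beta/(20(k-1))$ to $q_j$.

Number the jobs of $S$ so that $q_1\le q_2\le\cdots$. Each pair among the first $a$ jobs has a loser, so one of these jobs loses at least $(a-1)/2$ pairs. Therefore
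$$q_a\ge\frac{\beta(a-1)}{40(k-1)}.$$
Take $j^*$ to be the first job. These lower bounds are at most 1 for $a\le k$, so
$$
\prod_{a=2}^{|S|}q_a\ \ge\ \Big(\frac\beta{40}\Big)^{k-1}\frac{(k-1)!}{(k-1)^{k-1}}\ \ge\ \Big(\frac{\beta}{40e}\Big)^{k-1}\ \ge\ \gamma. \qquad ∎
$$

**Theorem 4.2.** *There is a constant $c>0$ such that the following hold for explicit separable laws.*

1. *It is NP-hard to distinguish $T^{\rm OPT}=1$ from $T^{\rm OPT}\ge c\sqrt{\log n}$.*
2. *Fix $t\ge2$ and $\varepsilon>0$. For $t$-wise independent laws, distinguishing $T^{\rm OPT}=1$ from $T^{\rm OPT}\ge(\log n)^{1/2-\varepsilon}$ is NP-hard under quasi-polynomial-time reductions.*
3. *It is NP-hard to distinguish instances that have an oblivious schedule of makespan 1 from instances in which every oblivious schedule has expected makespan at least $c\log n$.*

*Proof.* The Yes case was treated above, so assume the No case.

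For parts 1 and 2, take $L=\lceil\gamma^{-k}\rceil$ and fix any schedule. Say that a group *stalls* in a step if at most one of its jobs is completed in that step. Given the history and the current assignment, the groups stall independently. By Lemma 4.1, applied to the unfinished jobs, each does so with probability at least $\gamma$.

The stall indicators can thus be coupled to dominate independent coins of bias $\gamma$, one per group and step. Some group then stalls in all of the first $k-1$ steps with probability at least
$$1-(1-\gamma^{k-1})^L\ge1-1/e.$$
That group still has an unfinished job, so the makespan is at least $k$. Hence $T^{\rm OPT}\ge k/2$.

For part 1, use the basic construction with $k=\lceil\sqrt{\log N}\rceil$. Then $n=k\cdot110^{k^2}$, the instance has size polynomial in $N$, and $k=\Theta(\sqrt{\log n})$.

For part 2, we may assume $\varepsilon<1/2$. Use the second construction with $k=\lceil(\log N)^{1/\varepsilon}\rceil$. Now $\log(1/\beta)=O(\log N)$, so $\log n=O(k^2\log N)=O(k^{2+\varepsilon})$. The instance has quasi-polynomial size. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we have $k/2\ge(\log n)^{1/2-\varepsilon}$ for large $N$.

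For part 3, use the basic construction with $k=\lceil\log N\rceil$ and $L=1/\gamma=110^k$. The size is polynomial, and $k=\Theta(\log n)$. Fix the first $s=\lfloor k/2\rfloor$ assignments of an oblivious schedule. In each group, apply Lemma 4.1 to all $k$ jobs in each of these steps.

At least $k/2$ jobs of the group are never chosen as $j^*$. The product of their failure probabilities over all $s$ steps is at least $\gamma^s$. So one of them survives all $s$ steps with probability at least $\gamma^{2s/k}\ge\gamma$. Groups are independent, and therefore the makespan exceeds $s$ with probability at least $1-1/e$. Its expectation is at least $k/4$. ∎

The theorem also rules out algorithms that output a schedule without evaluating it. In the Yes case, a schedule with expected makespan at most $k/8$ finishes within $\lfloor k/2\rfloor$ steps with probability at least $3/4$. In the No case, the proof bounds this probability by $1/e$. Simulation distinguishes the two cases. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $o(\sqrt{\log n})$, and none finds an oblivious schedule within $o(\log n)$ of the best oblivious schedule.

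### 4.2 An $O(\sqrt{\log n})$-approximate schedule

Let $h$ be the least power of two that is at least $\max\{8,\sqrt{\log n}\}$. The algorithm first gives almost every job a plan that fails with probability at most $2^{-h}$. These plans overload the machines by a factor $2^{O(h)}$. It then removes the overload by completing a random subset of the jobs, each job surviving with probability $2^{-\Omega(h)}$. Finally it runs the plans $2h$ times, resolving conflicts by a fixed priority order.

For $z\ge0$ and $x\in\mathbb R_{\ge0}^M$, write $x(A)=\sum_{i\in A}x_i$ and define
$$G_j(z,x)=\mathbb E\big[\min\{z,\,x(W_j)\}\big].$$
This function is concave and positively homogeneous, and $G_j(1,\mathbf 1_A)=f_j(A)$. As the law is explicit, a lower bound on $G_j$ can be expressed by polynomially many linear constraints, with one extra variable for each value of $W_j$.

Let $\tau$ be a power of two. Our first program, in variables $w_{ij}\ge0$, gives each job a small chance of success in every step. Here $w_j=(w_{ij})_{i\in M}$.
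$$
\textbf{(LP1)}\qquad\sum_jw_{ij}\le1\quad\forall i,\qquad\qquad G_j(1,w_j)\ge\frac1{2\tau}\quad\forall j.
$$

A plan has one of two *modes*. Mode $a$ uses $r_a$ out of $\tau$ steps, and aims at success probability $\theta_a$ in each of them:
$$
r_1=\tau,\quad\theta_1=h/\tau,\qquad\qquad r_2=\min\{\tau,2h\},\quad\theta_2=1-2^{-2h/r_2}.
$$
Both $\theta_a$ are rational, since $2h/r_2$ is an integer. Our second program has variables $z_{ja}$ and $x_{ja}=(x_{ija})_{i\in M}$.
$$
\textbf{(LP2)}\qquad
\begin{aligned}
&0\le x_{ija}\le z_{ja},\qquad z_{j1}+z_{j2}\le1&&\forall i,j,a,\\
&G_j(z_{ja},x_{ja})\ge\theta_az_{ja}&&\forall j,a,\\
&\textstyle\sum_{j,a}r_ax_{ija}\le8h\,16^h\,\tau&&\forall i,\\
&\textstyle\sum_j(1-z_{j1}-z_{j2})\le16^{h+1}.
\end{aligned}
$$
The variable $z_{ja}$ is the probability that job $j$ adopts mode $a$, and $x_{ja}/z_{ja}$ is its fractional set of machines in that mode. The third line bounds the overload. The last line allows a few jobs to have no plan.

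**Lemma 4.3.** *If $\tau\ge2T^{\rm OPT}$, then (LP1) and (LP2) are feasible.*

*Proof.* Run an optimal regimen. Let $A_{j\sigma}$ be the set of machines assigned to $j$ in step $\sigma$, which is empty once $j$ is finished. Let $y_j=\sum_{\sigma\le\tau}\mathbf 1_{A_{j\sigma}}$, so that $\sum_jy_{ij}\le\tau$ for every machine $i$. Let $D$ be the event that all jobs finish within $\tau$ steps. By Markov's inequality, $\Pr[D]\ge1/2$.

For (LP1), take $w_j=\mathbb E[y_j]/\tau$. By concavity,
$$\tau\,G_j(1,w_j)\ge\sum_{\sigma\le\tau}\mathbb E[f_j(A_{j\sigma})]=\Pr[j\text{ finishes within }\tau\text{ steps}]\ge\tfrac12 .$$

For (LP2), we generate the execution from random thresholds, as in [5]. Put $\ell_j(A)=-\log(1-f_j(A))\in[0,\infty]$. Draw independent variables $X_j$ with $\Pr[X_j\ge x]=2^{-x}$. Declare $j$ completed as soon as the sum of the values $\ell_j(A_{j\sigma})$ reaches $X_j$. By memorylessness and separability, the sets of unfinished jobs evolve with the correct distribution. Let $B_j$ be the event $X_j\ge4h$. These events are independent, each of probability $\eta=16^{-h}$.

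*Extracting a plan.* We claim that on $B_j\cap D$ there are a mode $a$ and a vector $x\in[0,1]^M$ with
$$G_j(1,x)\ge\theta_a\qquad\text{and}\qquad r_ax\le2h\,y_j. \tag{2}$$
On this event, $\sum_{\sigma\le\tau}\ell_j(A_{j\sigma})\ge4h$.

If $\sum_{\sigma\le\tau}f_j(A_{j\sigma})\ge h$, take $a=1$ and $x=y_j/\tau$. Concavity gives (2).

Otherwise, the steps with $f_j\le1/2$ satisfy $\ell_j\le2f_j$, and so contribute less than $2h$ to the sum of the $\ell_j$. The steps with $f_j>1/2$ therefore contribute more than $2h$, and there are at most $r_2$ of them. One of them has $\ell_j(A_{j\sigma})\ge2h/r_2$. Take $a=2$ and $x=\mathbf 1_{A_{j\sigma}}$. This proves the claim.

*Exceptional jobs.* Call $j$ *exceptional* if $\Pr[B_j\cap D]<\eta/4$. Let $Y$ be the number of exceptional jobs for which $B_j$ occurs, and let $\mu=\mathbb E[Y]$. The variance of $Y$ is at most $\mu$, so Cauchy–Schwarz gives
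$$
\frac\mu4\ \ge\ \mathbb E[Y\mathbf 1_D]\ =\ \mu\Pr[D]+\mathbb E[(Y-\mu)\mathbf 1_D]\ \ge\ \frac\mu2-\sqrt\mu .
$$
Hence $\mu\le16$, and there are at most $16/\eta=16^{h+1}$ exceptional jobs. Set their variables to zero.

*Averaging.* For every other job $j$, condition on $B_j\cap D$. Let $z_{ja}$ be the conditional probability that the plan in (2) has mode $a$. Let $x_{ja}$ be the conditional expectation of $x\cdot\mathbf 1[\text{the mode is }a]$. Then $z_{j1}+z_{j2}=1$, so the first and last lines of (LP2) hold. The second follows from concavity and homogeneity. For the third, (2) gives
$$
\sum_{j,a}r_ax_{ija}\ \le\ \frac4\eta\sum_j\mathbb E[2h\,y_{ij}]\ \le\ \frac{8h\tau}\eta. \qquad ∎
$$

> **Algorithm SUU-D-ALG**
>
> **INPUT:** Jobs numbered $1,\dots,n$, machines $M$, an explicit separable law.
>
> 1. Let $\tau$ be the least power of two for which (LP1) and (LP2) are both feasible, and fix solutions.
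> 2. Repeat the following *epoch*, with fresh random bits, until all jobs are finished.
>    - **(a)** For $20h\tau$ steps, each machine $i$ independently picks job $j$ with probability $w_{ij}$, and idles with the remaining probability.
>    - **(b)** Each job $j$ independently adopts mode $a$ with probability $z_{ja}$, and no mode with the remaining probability.
>    - **(c)** Run $2h$ *rounds* of $\tau$ steps. In each round, a job $j$ with mode $a$ picks a uniformly random cyclic interval of $r_a$ steps. In each step of the interval, it requests each machine $i$ independently with probability $\min\{1,h\,x_{ija}/z_{ja}\}$. Every machine serves the lowest-numbered unfinished job that requests it.

Lemma 4.3 gives $\tau<4T^{\rm OPT}$. Since $T^{\rm OPT}\le\sum_j1/f_j(M)$, only polynomially many values of $\tau$ are tried. We now analyze one epoch.

**Lemma 4.4.** *For every set $F$ of jobs, the probability that a step of stage (a) completes no job of $F$, given that all are unfinished, is at most $e^{-|F|/(4\tau)}$. Hence all of $F$ survives stage (a) with probability at most $\alpha^{|F|}$, where $\alpha=e^{-5h}$.*

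*Proof.* Given the sets $W_j$, the probability is
$$
\prod_i\Big(1-\sum_{j\in F:\,i\in W_j}w_{ij}\Big)\le\prod_{j\in F}e^{-w_j(W_j)}.
$$
The factors on the right are independent. Since $e^{-x}\le1-(1-1/e)\min\{1,x\}$, each has expectation at most $1-(1-1/e)/(2\tau)\le e^{-1/(4\tau)}$. Multiplying over the $20h\tau$ steps gives the second statement. ∎

For the analysis of stage (c), draw the modes, the requests and the sets $W_j$ in advance for all jobs, whether finished or not. These *data* are independent across jobs, and independent of stage (a). Given a job's mode, its data in different rounds are independent.

A *hit* of job $j$ is a pair (step, machine) such that $j$ requests the machine in that step and the machine belongs to that step's $W_j$. If $j$ has a mode but no hit in a round, the round is *void* for $j$. If $j$ has a hit, consider its lexicographically first hit of the round. Every job $j'<j$ that requests that machine in that step is said to *block* $j$ in the round.

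**Lemma 4.5.** *Given the mode of $j$, a round is void for $j$ with probability at most $2^{-h}$, and the expected number of jobs that block $j$ in the round is at most $8h^216^h$.*

*Proof.* Let the mode be $a$, and put $\bar x=x_{ja}/z_{ja}$, so that $G_j(1,\bar x)\ge\theta_a$. Consider a step of the chosen interval. Given $W_j$, there is no hit with probability at most
$$e^{-h\bar x(W_j)}\le1-(1-e^{-h})\min\{1,\bar x(W_j)\}.$$
So the $r_a$ steps miss independently, each with probability at most $1-(1-e^{-h})\theta_a$.

In mode 1, all of them miss with probability at most $e^{-h(1-e^{-h})}\le2^{-h}$.

In mode 2, put $\lambda=2^{-h/r_2}$, so that $\theta_2=1-\lambda^2$ and $2^{-h}\le\lambda\le2^{-1/2}$. As $h\ge8$, we have $\lambda(1-\lambda)\ge2^{-h}(1-2^{-1/2})\ge e^{-h}$. Thus a step misses with probability at most $\lambda^2+e^{-h}\le\lambda$, and all steps miss with probability at most $\lambda^{r_2}=2^{-h}$.

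For the second statement, the first hit of $j$ is independent of the data of the other jobs. A job $j'$ requests a given machine $i$ in a given step with probability at most $\sum_a(r_a/\tau)\,h\,x_{ij'a}$. By (LP2), these probabilities sum to at most $8h^216^h$. ∎

**Lemma 4.6.** *For each job $j$, the probability that $j$ adopts a mode and is unfinished at the end of the epoch is at most $2^{-2h(h-1)}$.*

*Proof.* A *trace of length $u$ ending at $j$* is a sequence $j_0,\dots,j_u=j$ of jobs with modes, such that for each $v=1,\dots,u$ one of the following holds:

- $j_{v-1}=j_v$, and round $v$ is void for $j_v$;
- $j_{v-1}$ blocks $j_v$ in round $v$.

Traces are nondecreasing and are determined by the data. Give a trace with $d$ distinct jobs the weight $\alpha^d$. Let $\Phi_u(j)$ be the total weight of the traces of length $u$ ending at $j$.

Suppose that a job with a mode is unfinished after round $v$. Then either the round was void for it, or the machine of its first hit served a job that blocks it. In the latter case, the blocking job was unfinished at the start of round $v$.

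Working backward from round $2h$, we see that if $j$ has a mode and is unfinished at the end, then some trace of length $2h$ ending at $j$ consists entirely of survivors of stage (a). Condition on the data and apply Lemma 4.4 to each trace. The probability that we want is then at most $\mathbb E[\Phi_{2h}(j)]$.

Put $\kappa=2^{-h}+8h^216^h\alpha$. We show by induction on $u$ that $\mathbb E[\Phi_u(j)\mid\text{mode of }j]\le\kappa^u$ for every $j$ and every mode that it may adopt. The case $u=0$ holds because $\alpha\le1$. For $u\ge1$,
$$
\Phi_u(j)=\mathbf 1[\text{round }u\text{ is void for }j]\,\Phi_{u-1}(j)+\alpha\sum_{j'<j}\mathbf 1[j'\text{ blocks }j\text{ in round }u]\,\Phi_{u-1}(j').
$$
Given the mode of $j$, the two factors of the first term are independent.

In the sum, $\Phi_{u-1}(j')$ depends only on the modes of the jobs numbered at most $j'$, and on their data before round $u$. Given the mode of $j'$, it is therefore independent of the mode of $j$ and of the data of $j$ and $j'$ in round $u$. The latter data determine whether $j'$ blocks $j$.

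The induction hypothesis and Lemma 4.5 now bound the conditional expectation of $\Phi_u(j)$ by $(2^{-h}+\alpha\cdot8h^216^h)\,\kappa^{u-1}=\kappa^u$.

Finally, $8h^2(32/e^5)^h\le1$ for $h\ge8$. Hence $\kappa\le2^{1-h}$, and $\kappa^{2h}\le2^{-2h(h-1)}$. ∎

**Theorem 4.7.** *For explicit separable laws, SUU-D-ALG is a randomized polynomial-time algorithm with expected makespan $O(\sqrt{\log n})\,T^{\rm OPT}$. Running stage (a) forever gives a randomized oblivious schedule with expected makespan $O(\log n)\,T^{\rm OPT}$.*

*Proof.* Consider an epoch, with any set of unfinished jobs at its start. By (LP2), at most $16^{h+1}$ jobs adopt no mode, in expectation. Each of them survives stage (a) with probability at most $e^{-5h}$. Using Lemma 4.6 and $n\le2^{h^2}$, the expected number of jobs unfinished after the epoch is at most
$$16^{h+1}e^{-5h}+2^{h^2-2h(h-1)}<\tfrac12 .$$
So the expected number of epochs is at most 2. Each has $22h\tau$ steps, and the expected makespan is at most $44h\tau\le176\,h\,T^{\rm OPT}$.

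For the oblivious schedule, Lemma 4.4 shows that some job is unfinished after $s$ steps with probability at most $\min\{1,ne^{-s/(4\tau)}\}$. Summing over $s$ gives $O(\tau\log n)$. ∎

The two bounds match parts 1 and 3 of Theorem 4.2, respectively, up to constant factors.

## 5 Open problems

We have determined the best ratio, up to a constant factor, in two settings with dependent failures and no precedence constraints. It is $\Theta(\log n)$ when the scheduler knows only that the law respects the $p_{ij}$. It is $\Theta(\sqrt{\log n})$ for explicit separable laws, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several gaps remain. We do not know whether $t$-wise independence allows a ratio close to $(\log n)/t$ for growing $t$, or whether $O(\sqrt{\log n})$ is attainable for mutually independent attempts with estimated probabilities. Our algorithm uses independence between jobs in Lemmas 4.3–4.6, and the threshold for known laws without it is open. Our lower bounds carry over to chains, trees and forests, which include the case of no precedence constraints. Whether these classes have larger thresholds under dependent failures is also open.
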